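\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\numberwithin{equation}{section}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Da}{\mathcal{D}_{\alpha}}
\newcommand{\Sa}{\mathcal{S}_{\alpha}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\dpar}{\dim_{par}}

\begin{document}
\title[On the dimensional distance between measures]{On the dimensional distance between measures and a Frostman lemma for curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49Q22, 28A78; Secondary 28A75, 28A80}
\keywords{ramified optimal transportation, dimensional distance, Lipschitz image, Frostman lemma, rectifiable curve}

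\begin{abstract}
In this article, we determine what is measured by the dimensional distance of Xia and Vershynina. When the difference of two probability measures on $\R^m$ is supported on a rectifiable curve, their distance depends only on that support: it is the least Hausdorff dimension of a compact subset of the real line having the support as a Lipschitz image. In all other cases it is the transport dimension of the normalized variation of the difference. We prove a Frostman lemma, with curves in place of balls, which gives a dual formula and is exact at every exponent. We also find all relations between the resulting dimension of sets and their Hausdorff and packing dimensions.
\end{abstract}

\maketitle

\section{Introduction}

In ramified optimal transportation, moving a mass $w$ over a unit length costs $w^{\alpha}$. By admitting every exponent $\alpha<1$, including negative ones, Xia and Vershynina \cite{XV} obtained an increasing family of classes $\Da$ of probability measures on $\R^m$. They used it to define the transport dimension and the dimensional distance,
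\begin{equation*}
\dim_T(\mu)=\inf\Big\{\frac{1}{1-\alpha}:\mu\in\Da\Big\},\qquad
D(\mu,\nu)=\inf\Big\{\frac{1}{1-\alpha}:\mu-\nu\in\Sa\Big\},
\end{equation*}
where $\Sa=\{\Lambda(\mu'-\nu'):\Lambda\geq0,\ \mu',\nu'\in\Da\}$. The second definition allows one to add any common mass to both sides before transporting them. For $\alpha<0$ this is a real advantage, since a heavy load travels more cheaply than a light one. We ask: once this freedom has been used in the best possible way, what does $D(\mu,\nu)$ measure?

Earlier work concentrates on the dimension of a single measure. Devillanova and Solimini \cite{DS} compared irrigability for nonnegative $\alpha$ with the Hausdorff and Minkowski dimensions, and \cite[Theorem 3.5.2]{XV} gives bounds of the same kind for $\dim_T$. The only formula for $D$ that we know of is
\begin{equation}\label{old}
D(\mu,\mathbf a)=\dim_T(\mu)\qquad\text{for every finite atomic probability measure }\mathbf a,
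\end{equation}
stated at the end of \cite{XV} and again in \cite{Xia2}. We will see that (\ref{old}) is true when $\dim_T(\mu)>1$, but that its two sides can be $0$ and $1$ (example \ref{counter}).

In this article, we answer the question for every pair of measures. For a nonempty compact set $K$ lying on a rectifiable curve, define the \emph{parametric dimension}
\begin{equation}\label{dpar}
\dpar(K):=\inf\{\dim_H(E):E\subset\R\text{ compact},\ K\text{ is a Lipschitz image of }E\}.
\end{equation}
We show in theorem \ref{main} that for $\mu\neq\nu$ and $K=\spt(\mu-\nu)$,
\begin{equation*}
D(\mu,\nu)=
\begin{cases}
\dpar(K), & \text{if $K$ lies on a rectifiable curve},\\[2pt]
\dim_T\big(|\mu-\nu|/\|\mu-\nu\|\big), & \text{otherwise}.
\end{cases}
\end{equation*}
The second case gives only values $\geq1$. Thus, below $1$, the distance forgets the masses altogether. For compactly supported measures on the real line it is simply
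\begin{equation*}
D(\mu,\nu)=\dim_H\big(\spt(\mu-\nu)\big).
\end{equation*}

Our second result is a dual description. In theorem \ref{closed} we prove that, for $0<s\leq1$, a closed set in $\R^m$ carries a nonzero measure $\lambda$ with
\begin{equation}\label{spread}
\lambda(\Gamma)\leq C\,\HH^1(\Gamma)^s\qquad\text{for every rectifiable curve }\Gamma
\end{equation}
if and only if it cannot be covered by countably many Lipschitz images of compact $\HH^s$-null subsets of $\R$. With balls in place of curves, the corresponding statement is Frostman's lemma. Its usual proofs (see \cite[Chapter 8]{Mattila}) rely on nested cubes, or on the fact that a slightly enlarged ball absorbs all smaller balls meeting it. Curves have neither property. We use instead the ball-growing algorithm of Goemans and Williamson \cite{GW} for prize-collecting Steiner trees, with the equal sharing of costs found in \cite{JV} and \cite{GKLRS}. The estimates for a single run are essentially theirs. The new step is to feed the output of each scale into the next, in such a way that the constants do not depend on the number of scales.

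Finally, we locate $\dpar$ among the classical dimensions. Subsets of rectifiable curves were characterized by Jones \cite{Jones} and Okikiolu \cite{Okikiolu}; see \cite{BV} and the references there for curves through sets of dimension less than $1$. The closest work on the size of the parameter set is that of Balka and Keleti \cite{BK}. Their Theorem 1.5 implies that $\dpar$ is at most the upper box dimension, and their Corollary 1.9 places natural countably stable dimensions between the Hausdorff and packing dimensions. We show in theorem \ref{triples} that for $m\geq2$ the triples $(h,d,p)=(\dim_H(K),\dpar(K),\dim_P(K))$ which occur are exactly those with
\begin{equation}\label{region}
0\leq h\leq d\leq p\leq1\qquad\text{and}\qquad d(1-p)(m-h)\leq(1-d)h(m-p).
\end{equation}

\textbf{Organization of the paper.} In section 2 we recall the definitions and characterize the supports of measures in $\Da$ for $\alpha\leq0$. Section 3 contains the Frostman lemma. In section 4 we compare the parametric dimension with other dimensions. In section 5 we compute the dimensional distance, correct (\ref{old}), and show that the measures on an interval form a universal ultrametric space.

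\section{Supports of measures in $\Da$ for $\alpha\leq0$}

\subsection{Transport paths and curves}

We follow \cite{XV}. Atomic measures have finitely many atoms. A transport path $G\in Path(\mathbf a,\mathbf b)$ between atomic measures of equal mass is a finite directed graph in $\R^m$, with straight edges and weights $w(e)>0$, such that $\partial G=\mathbf b-\mathbf a$. Its cost is
\begin{equation*}
\mathbf M_\alpha(G)=\sum_e w(e)^\alpha\,\mathrm{length}(e).
\end{equation*}
By \cite[Convention 2.2.3]{XV}, a route which returns to a point arrives at a new copy of that point, and all weights satisfy
\begin{equation}\label{weight}
w(e)\leq\|\mathbf a\|.
\end{equation}
For $\alpha\geq0$ one may assume (\ref{weight}) as well, since cycles can be removed at no cost \cite[Proposition 2.1]{Xia1}.

\begin{definition}[{\cite[Definition 3.1.1]{XV}}]
A sequence of atomic probability measures $\mathbf a_k=\sum_i m_i^{(k)}\delta_{x_i^{(k)}}$ is a \emph{$d_\alpha$-admissible Cauchy sequence} if the following holds for each $\epsilon>0$, for all large $k$ and all $n>k$. One can write $\mathbf a_n=\sum_i\mathbf a^{(k)}_{n,i}$ with disjointly supported summands, and find $G^k_{n,i}\in Path(m_i^{(k)}\delta_{x_i^{(k)}},\mathbf a^{(k)}_{n,i})$ with $\sum_i\mathbf M_\alpha(G^k_{n,i})\leq\epsilon$. Such a sequence converges in the Monge distance, and hence weakly. The set of all limits is $\Da$.
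\end{definition}

From now on, a \emph{curve} is a nonempty compact connected set $\Gamma\subset\R^m$ of finite length $|\Gamma|:=\HH^1(\Gamma)$. A point is a curve. We use three classical facts (see \cite{AO}).

\begin{enumerate}
\item[(C1)] A curve $\Gamma$ is the image of a path of length at most $2|\Gamma|$, parametrized by arc length. In particular, it meets at most $C_m(1+2^n|\Gamma|)$ dyadic cubes of side $2^{-n}$.
\item[(C2)] A sequence of curves of bounded length, all meeting a fixed bounded set, has a subsequence converging to a curve in the Hausdorff distance. Length is lower semicontinuous under this convergence.
\item[(C3)] If $u$ is $1$-Lipschitz and $[a,b]\subset u(\Gamma)$, then $\HH^1(\Gamma\cap\{a<u<b\})\geq b-a$. In particular, $\operatorname{diam}\Gamma\leq|\Gamma|$.
\end{enumerate}

Dyadic cubes are always half open. Those meeting a curve of positive length form a nested collection of Minkowski dimension $1$ in the sense of \cite{XV}. So \cite[Theorem 3.3.5]{XV} gives
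\begin{equation}\label{oncurve}
\text{a probability measure supported on a curve is in $\Da$ for all $0<\alpha<1$.}
\end{equation}

\subsection{Thin sets}

\begin{definition}
Let $0<s\leq1$. A nonempty compact set $K\subset\R^m$ is \emph{$s$-thin} if for each $\epsilon>0$ it is covered by finitely many curves $\Gamma_i$ with $\sum_i|\Gamma_i|^s<\epsilon$.
\end{definition}

An $s$-thin set is $t$-thin for $s\leq t\leq1$. Thinness passes to compact subsets and to finite unions.

\begin{lemma}\label{cells}
Suppose $1\geq s_1\geq s_2\geq\cdots>0$ and $K$ is $s_k$-thin for every $k$. Then there are finite partitions $\mathcal Q_1,\mathcal Q_2,\dots$ of $K$ into nonempty compact cells, each refining the previous one, and numbers $\ell_Q>0$, such that each cell $Q$ lies on a curve of length at most $\ell_Q$ and
\begin{equation}\label{cellsum}
\sum_{Q\in\mathcal Q_k}\ell_Q^{s_k}\leq2^{-k},\qquad
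\sum_{R\in\mathcal Q_{k+1}}\ell_R\leq\frac15\min_{Q\in\mathcal Q_k}\ell_Q .
\end{equation}
\end{lemma}

Cells of different generations are regarded as different, even if they agree as sets.

\begin{proof}
Replacing two intersecting curves by their union does not increase $\sum|\Gamma_i|^{s_k}$. So $K$ has covers by disjoint curves for which this sum is arbitrarily small. Take the nonempty sets $K\cap\Gamma_i$ as cells, with $\ell_Q$ slightly larger than $|\Gamma_i|$. Choose the covers inductively, so that (\ref{cellsum}) holds and every new cell has diameter less than the distance between any two cells of the previous generation. Then the partitions are nested.
\end{proof}

\begin{proposition}\label{param}
A nonempty compact set $K$ is $s$-thin if and only if it is a Lipschitz image of a compact set $E\subset\R$ with $\HH^s(E)=0$. In the situation of lemma \ref{cells}, one set $E$ serves for all the exponents $s_k$.
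\end{proposition}

\begin{proof}
Suppose $K=f(E)$ and $\HH^s(E)=0$. Extend $f$ to a Lipschitz map on $\R$, and cover $E$ by finitely many closed intervals $I_i$ with $\sum|I_i|^s$ small. The curves $f(I_i)$ show that $K$ is $s$-thin.

Conversely, take the cells of lemma \ref{cells}, and a point $z_Q$ in each cell $Q$. We assign to $Q$ a closed interval $I_Q$ of length $3\ell_Q$. Place the intervals of the first generation at mutual distances greater than $\operatorname{diam}K$. Given $I_Q$, use (C1) to order the children $R_1,\dots,R_n$ of $Q$ so that $\sum_i|z_{R_i}-z_{R_{i+1}}|\leq2\ell_Q$. Place their intervals inside $I_Q$ in this order, separated by gaps of length
\begin{equation*}
|z_{R_i}-z_{R_{i+1}}|+\ell_{R_i}+\ell_{R_{i+1}} .
\end{equation*}
They fit, because $2\ell_Q+5\sum_i\ell_{R_i}\leq3\ell_Q$.

Let $E=\bigcap_k\bigcup_{Q\in\mathcal Q_k}I_Q$. For each nested sequence of cells $Q_k\in\mathcal Q_k$, let $f$ send the point $\bigcap I_{Q_k}$ to the point $\bigcap Q_k$. Then $f(E)=K$. If $t\in E\cap I_{R_i}$ and $t'\in E\cap I_{R_j}$ for distinct children of one cell, then
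\begin{equation*}
|f(t)-f(t')|\leq\ell_{R_i}+|z_{R_i}-z_{R_j}|+\ell_{R_j}\leq|t-t'|.
\end{equation*}
Hence $f$ is $1$-Lipschitz. By (\ref{cellsum}), $\HH^{s_k}(E)=0$ for every $k$. For a single exponent, take $s_k=s$.
\end{proof}

In particular, every thin set lies on a curve.

\subsection{Thin sets and admissible Cauchy sequences}

In this subsection, $\alpha\leq0$ and $s\in(0,1]$ are related by
\begin{equation*}
s=\frac1{1-\alpha},\qquad\text{that is,}\qquad1+s\alpha=s.
\end{equation*}

\begin{lemma}\label{necessary}
Let $\mu\in\Da$ and $\epsilon>0$. Then there are finitely many curves $\Gamma_i$ covering $\spt\mu$, and numbers $0<m_i\leq\mu(\Gamma_i)$, such that
\begin{equation*}
\sum_i m_i=1\qquad\text{and}\qquad\sum_i m_i^\alpha|\Gamma_i|\leq\epsilon .
\end{equation*}
In particular, $\spt\mu$ is compact and $s$-thin.
\end{lemma}

\begin{proof}
Take an admissible sequence for $\mu$, fix a large $k$, and write $\mathbf a_k=\sum m_i\delta_{x_i}$. Regard $G^k_{n,i}$ as a subset of $\R^m$, and let $\Gamma_{n,i}$ be its component containing $x_i$. By conservation of mass, $\Gamma_{n,i}$ contains all atoms of $\mathbf a^{(k)}_{n,i}$. By (\ref{weight}), $\sum_i m_i^\alpha|\Gamma_{n,i}|\leq\epsilon$.

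By (C2), along a subsequence each $\Gamma_{n,i}$ converges to a curve $\Gamma_i$, and each $\mathbf a^{(k)}_{n,i}$ converges to a measure $\mu_i$ of mass $m_i$ on $\Gamma_i$. Since $\mu=\sum\mu_i$, the first assertion follows. Then H\"older's inequality, used as in \cite[Theorem 3.2.1]{XV}, gives
\begin{equation*}
\sum_i|\Gamma_i|^s=\sum_i\big(m_i^\alpha|\Gamma_i|\big)^s m_i^{1-s}\leq\epsilon^s. \qedhere
\end{equation*}
\end{proof}

The converse is false for a given measure. However, a thin set carries one measure which can escort all the others.

\begin{proposition}\label{escort}
If $K$ is $s$-thin, there is a probability measure $\omega$ with $\spt\omega=K$ such that $\frac12(\sigma+\omega)\in\Da$ for every probability measure $\sigma$ on $K$. In particular, $\omega\in\Da$. In the situation of lemma \ref{cells}, one measure $\omega$ serves for all the exponents $s_k$.
\end{proposition}

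\begin{proof}
Take the cells of lemma \ref{cells} and points $z_Q\in Q$. The measure
\begin{equation*}
\sum_{k\geq1}\sum_{Q\in\mathcal Q_k}\ell_Q^{s_k}\delta_{z_Q}
\end{equation*}
has support $K$ and mass at most $1$. Let $\omega$ be its normalization, and set
\begin{equation*}
\mu=\tfrac12(\sigma+\omega),\qquad\mathbf a_k=\sum_{Q\in\mathcal Q_k}\mu(Q)\delta_{z_Q}.
\end{equation*}
Then $\mathbf a_k\to\mu$ weakly. Let $k$ be so large that $s_k\leq s$, let $n>k$, and partition $\mathbf a_n$ according to the cells $Q\in\mathcal Q_k$.

Fix $Q$. Let $R_0$ be the cell of generation $n$ containing $z_Q$, and order the other cells $R_1,\dots,R_j\subset Q$ of that generation by (C1). Send the mass $\mu(Q)$ along the route
\begin{equation*}
z_Q\to z_{R_1}\to\cdots\to z_{R_j}\to z_{R_0},
\end{equation*}
leaving $\mu(R_i)$ at $z_{R_i}$. This route has length at most $4\ell_Q$. Since $R_0$ is served last, every weight is at least $\mu(R_0)\geq\mu(\{z_Q\})\geq\frac12\ell_Q^{s}$. So the total cost is at most
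\begin{equation*}
\sum_{Q\in\mathcal Q_k}4\ell_Q\big(\tfrac12\ell_Q^s\big)^\alpha=2^{2-\alpha}\sum_{Q\in\mathcal Q_k}\ell_Q^s\leq2^{2-\alpha-k}.
\end{equation*}
Thus $\{\mathbf a_k\}$ is a $d_\alpha$-admissible Cauchy sequence.
\end{proof}

\section{A Frostman lemma for curves}

\subsection{Growing balls with a budget}

The following process is that of \cite{GW}, with costs shared as in \cite{JV} and \cite{GKLRS}. We prove the properties that we need.

Let $F\subset\R^m$ be finite and nonempty, and give each $x\in F$ a \emph{budget} $b(x)>0$. At time $t\geq0$, the point $x$ has a radius $\rho_t(x)$ and has paid an amount $\xi_t(x)$, both zero at $t=0$. We regard $\xi_t$ as a measure on $F$.

A point is \emph{solvent} if $\xi_t(x)<b(x)$. The \emph{clusters} are the components of the graph on $F$ in which $x$ and $y$ are adjacent when $|x-y|\leq\rho_t(x)+\rho_t(y)$. A cluster is \emph{active} if it contains a solvent point. In an active cluster all radii grow at rate $1$, and the solvent points pay at equal rates whose sum is $1$. In an inactive cluster nothing changes.

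Clusters can only merge, and an insolvent point remains insolvent. So the process is well defined, continuous and piecewise linear. Time splits into finitely many \emph{phases} $[t_1,t_2)$, on each of which the clusters and the set of solvent points are constant.

\begin{lemma}\label{packing}
For every curve $\Gamma$ and every $r>0$, we have $\xi_r(\Gamma)\leq|\Gamma|+r$.
\end{lemma}

\begin{proof}
Cut the phases off at time $r$. For $S\subset F$ let $B_S(t)=\bigcup_{x\in S}\bar B(x,\rho_t(x))$. During a phase $[t_1,t_2)$, the quantity $\xi_t(\Gamma)$ grows at rate at most $n$, the number of active clusters having a point on $\Gamma$. The phases with $n\leq1$ contribute at most $r$.

Suppose $n\geq2$, and let $S$ be one of these clusters. Then $\Gamma$ contains a point of $S$, and also a point outside $B_S(t)$ for all $t<t_2$. By (C3), applied to the distance from $B_S(t_1)$, it has length at least $t_2-t_1$ in the shell
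\begin{equation*}
\bigcup_{t<t_2}B_S(t)\setminus B_S(t_1).
\end{equation*}
The shells of one phase are disjoint and lie in $B_F(t_2)\setminus B_F(t_1)$. So all shells are disjoint, and these phases contribute at most $|\Gamma|$.
\end{proof}

\begin{lemma}\label{monotone}
Suppose a second process on $F$ has budgets $\tilde b\geq\xi_r$. Then its radii satisfy $\tilde\rho_t\geq\rho_t$ for all $t\leq r$.
\end{lemma}

\begin{proof}
We show simultaneously that $\tilde\xi_t(x)\leq\xi_t(x)$ whenever $x$ is solvent at time $t$ in the first process. Both claims hold at time $0$. Suppose they hold at some $t<r$. If $x$ is solvent in the first process, then $\tilde\xi_t(x)\leq\xi_t(x)<\xi_r(x)\leq\tilde b(x)$, so $x$ is solvent in the second. Also, each cluster of the first process lies in a cluster of the second. Hence in the second process all radii grow at least as fast, and such a point $x$ shares its cost with at least as many points. So both claims persist up to and including the next change of phase in either process. There are finitely many such changes.
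\end{proof}

\begin{definition}
Let $Q$ be a cluster at time $r>0$. The set $U=\{x\in Q:\rho_r(x)=r\}$, if it is nonempty, is called a \emph{core} at time $r$.
\end{definition}

A point lies in a core exactly when its cluster is active throughout $[0,r)$. Therefore
\begin{equation}\label{spent}
\xi_r(x)=b(x)\qquad\text{if $x$ lies in no core at time $r$.}
\end{equation}

\begin{lemma}\label{core}
Let $U\subset Q$ be a core at time $r$. Then $\xi_r(U)\geq r$. Moreover, there are a set $T$ with $U\subset T\subset Q$ and a curve $\Gamma\supset T$ such that $|\Gamma|\leq2\xi_r(T)$.
\end{lemma}

\begin{proof}
Fix $x\in U$. Suppose $y$ is solvent at a time $t<r$ and lies in the cluster of $x$. The cluster of $y$ has been active up to time $t$, and it contains $x$ afterwards. So $y\in U$. Thus $U$ pays at rate at least $1$ on $[0,r)$, and $\xi_r(U)\geq r$.

Whenever clusters inside $Q$ merge, say at time $t\leq r$, join them by edges $xy$ with $|x-y|=\rho_t(x)+\rho_t(y)$, without creating a cycle. This gives a tree with vertex set $Q$, in which each earlier cluster inside $Q$ spans a subtree.

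Call $S\subset Q$ \emph{dead} if it is an inactive cluster at some time before $r$. Dead sets are disjoint from $U$. Let $T\subset Q$ be minimal among the sets which span a subtree and whose complement in $Q$ is a union of dead sets. Then $U\subset T$. Let $\Gamma$ be this subtree, drawn with straight edges, and let $\deg S$ be the number of its edges with exactly one end in $S$. By the choice of the edges,
\begin{equation}\label{degrees}
|\Gamma|\leq\int_0^r\sum_{S\text{ active at time }t}\deg S\;dt .
\end{equation}
A dead set $S$ meeting $T$ has $\deg S\geq2$. Indeed, $\deg S\neq0$ since $T\not\subset S$, and if $\deg S=1$ then $T\setminus S$ contradicts minimality. Contracting the clusters at time $t<r$ turns our subtree into a tree whose inactive vertices all have degree at least $2$. So the integrand in (\ref{degrees}) is at most $2n(t)$, where $n(t)$ is the number of active clusters meeting $T$.

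Finally, let $S$ be such a cluster and let $y\in S$ be solvent at time $t$. Any dead set containing $y$ is a cluster at a later time, so it contains $S$ and meets $T$. Hence $y\in T$. This shows that $\xi_r(T)=\int_0^r n(t)\,dt$.
\end{proof}

\subsection{Finite sets}

We now run the process at all scales. As in Frostman's construction, we begin with a large measure and reduce it as the scale increases.

\begin{proposition}\label{finite}
Let $0<s<1$ and $C_s=2\cdot4^{s/(1-s)}$. For every finite nonempty $F\subset\R^m$ and every $\epsilon>0$, there are a measure $\lambda$ on $F$ and finitely many curves $\Gamma_i$ covering $F$ such that
\begin{equation*}
\sum_i(|\Gamma_i|+\epsilon)^s\leq C_s\lambda(F),
\qquad
\lambda(\Gamma)\leq C_s(|\Gamma|+\epsilon)^s\quad\text{for every curve }\Gamma.
\end{equation*}
\end{proposition}

\begin{proof}
Let $q=4^{1/(1-s)}$ and $r_k=\epsilon q^k$ for $k\geq0$. Process $k$ starts at time $0$ with budgets $b^k$ and stops at time $r_k$. We denote its final payments by $\xi^k$, and call its cores at time $r_k$ the cores of generation $k$. The budgets are
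\begin{equation*}
b^0\equiv r_0,\qquad b^{k+1}=4\xi^k .
\end{equation*}
Set $\lambda_k=r_k^{s-1}\xi^k$. Since $r_{k+1}^{s-1}=\frac14r_k^{s-1}$, we have $\lambda_{k+1}\leq\lambda_k$. By (\ref{spent}), equality holds outside the cores of generation $k+1$. Let $\lambda=\lim\lambda_k$.

Given a curve $\Gamma$, take the least $k$ with $r_k\geq|\Gamma|$. Then $r_k\leq q(|\Gamma|+\epsilon)$, and lemma \ref{packing} gives
\begin{equation*}
\lambda(\Gamma)\leq\lambda_k(\Gamma)\leq2r_k^s\leq C_s(|\Gamma|+\epsilon)^s .
\end{equation*}

It remains to construct the cover. Every point is solvent on $[0,r_0)$ in process $0$, so it lies in a core of generation $0$. By lemma \ref{core}, a core $U$ of generation $k$ satisfies $r_k^s\leq\lambda_k(U)\leq\lambda_0(F)$. Hence there are no cores of large generation.

Let $U\subset Q$ be a core of generation $k$, and let $n>k$. By repeated use of lemma \ref{monotone}, at time $r_k$ of process $n$ the set $Q$ lies in one cluster, and all points of $U$ have radius $r_k$. From then on, their radii remain equal. So $U$ is either contained in a core of generation $n$, or disjoint from all of them. Call $U$ \emph{final} if it meets no core of a later generation. It follows that the final cores form a partition of $F$, and that
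\begin{equation}\label{finalmass}
\lambda(U)=\lambda_k(U)\geq r_k^s\qquad\text{for a final core $U$ of generation $k$.}
\end{equation}

The key point is that a final core is short. Take $T$ and $\Gamma_U\supset T$ from lemma \ref{core}, applied to process $k$. In process $k+1$, the points of $U$ have radius $r_k$ at time $r_k$, but radius less than $r_{k+1}$ at time $r_{k+1}$. So their cluster, which contains $T$, is inactive at some time in $[r_k,r_{k+1})$. Thus every point of $T$ has spent its whole budget. By lemmas \ref{core} and \ref{packing},
\begin{equation*}
2|\Gamma_U|\leq4\xi^k(T)=\xi^{k+1}(T)\leq|\Gamma_U|+r_{k+1}.
\end{equation*}
Hence $|\Gamma_U|\leq r_{k+1}$. By (\ref{finalmass}), $(|\Gamma_U|+\epsilon)^s\leq(2qr_k)^s\leq C_s\lambda(U)$. Summing over the final cores completes the proof.
\end{proof}

\subsection{Closed sets}

\begin{definition}
Let $0<s\leq1$. A nonzero finite positive Borel measure $\lambda$ is \emph{$s$-spread} if it satisfies (\ref{spread}) for some constant $C$.
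\end{definition}

\begin{theorem}\label{frostman}
Let $K$ be a nonempty compact set lying on a curve, and let $0<s\leq1$. Then $K$ carries an $s$-spread measure if and only if $K$ is not $s$-thin.
\end{theorem}

\begin{proof}
An $s$-spread measure clearly vanishes on $s$-thin sets. Suppose $K$ is not $s$-thin. If $\HH^1(K)>0$, the restriction of $\HH^1$ to $K$ is $s$-spread, because $\HH^1(K\cap\Gamma)\leq\HH^1(K)^{1-s}|\Gamma|^s$.

So assume $\HH^1(K)=0$. By the area formula, the preimage of $K$ under a path as in (C1) is a null set. By proposition \ref{param}, $K$ is $1$-thin, and so $s<1$. For each $\epsilon>0$, fix a finite cover $\mathcal C_\epsilon$ of $K$ by curves which meet $K$ and have total length at most $\epsilon$. For a curve $\Gamma$, let $\Gamma^\epsilon$ be the union of $\Gamma$ and the members of $\mathcal C_\epsilon$ meeting it. This is a curve with $|\Gamma^\epsilon|\leq|\Gamma|+\epsilon$. It contains $K\cap V$ for an open set $V\supset\Gamma$, namely the complement of the remaining members of $\mathcal C_\epsilon$.

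There is $c>0$ such that $\sum|\Gamma_i|^s\geq c$ for every finite cover of $K$ by curves. Choose a point of $K$ on each member of $\mathcal C_\epsilon$, and apply proposition \ref{finite} to these points. We get a measure $\lambda_\epsilon$ on $K$ and curves $\Gamma_i$. The curves $\Gamma_i^\epsilon$ cover $K$, so $\lambda_\epsilon(K)\geq c/C_s$. The masses $\lambda_\epsilon(K)$ are also bounded as $\epsilon\to0$, since $K$ lies on a curve. Let $\lambda\neq0$ be a weak limit along a sequence $\epsilon\to0$.

Fix a curve $\Gamma$ and $\eta>0$, and take an open set $V\supset\Gamma$ with $K\cap V\subset\Gamma^\eta$. Then
\begin{equation*}
\lambda(\Gamma)\leq\lambda(V)\leq\liminf\lambda_\epsilon(V)\leq\liminf\lambda_\epsilon(\Gamma^\eta)\leq C_s(|\Gamma|+\eta)^s .
\end{equation*}
Letting $\eta\to0$ shows that $\lambda$ is $s$-spread.
\end{proof}

\begin{theorem}\label{closed}
Let $A\subset\R^m$ be closed and $0<s\leq1$. Then exactly one of the following holds:
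\begin{enumerate}
\item $A$ is covered by countably many Lipschitz images of compact subsets of $\R$ of $\HH^s$ measure zero;
\item $A$ carries an $s$-spread measure.
\end{enumerate}
\end{theorem}

\begin{proof}
By proposition \ref{param}, the two cannot both hold. If $A$ is covered by countably many curves, apply theorem \ref{frostman} and proposition \ref{param} to its intersection with each of them.

Otherwise, remove from $A$ all relatively open subsets that are covered by countably many curves. The removed part is itself covered by countably many curves. So the remainder $A'$ is closed and nonempty, and no nonempty relatively open subset of $A'$ lies on a curve. In the Polish space of probability measures on $A'$, consider
\begin{equation*}
O_n=\Big\{\lambda:\ \sup\{\lambda(\Gamma):\Gamma\subset\bar B(0,n),\ |\Gamma|\leq n\}<\frac1n\Big\}.
\end{equation*}
This set is convex. It is open by (C2), since $\limsup\lambda_j(\Gamma_j)\leq\lambda(\Gamma)$ whenever $\lambda_j\to\lambda$ and $\Gamma_j\to\Gamma$.

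Let $V\subset A'$ be nonempty, relatively open and of diameter at most $1$. By (C2), some finite $F\subset V$ lies on no curve of length at most $2n(n+1)$. Run the process on $F$ with all budgets equal to $1$. At time $1$, the set $F$ is a single core, so $\xi_1(F)>n(n+1)$ by lemma \ref{core}. By lemma \ref{packing}, $\xi_1/\xi_1(F)\in O_n$. Thus the closure of $O_n$ contains all Dirac masses, and by convexity $O_n$ is dense. By Baire's theorem there is $\lambda\in\bigcap O_n$. It vanishes on every curve, so it is $s$-spread.
\end{proof}

\section{The parametric dimension of sets}

\subsection{Equivalent definitions}

\begin{theorem}\label{minimax}
Let $K$ be a nonempty compact set lying on a curve. Then the infimum in (\ref{dpar}) is attained, and
\begin{align*}
\dpar(K)&=\inf\big(\{s:K\text{ is $s$-thin}\}\cup\{1\}\big)\\
&=\min\{\dim_T(\mu):\spt\mu=K\}\\
&=\sup\big(\{s:K\text{ carries an $s$-spread measure}\}\cup\{0\}\big).
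\end{align*}
\end{theorem}

\begin{proof}
Let $d$ be the infimum in the first line. It equals the supremum in the last line by theorem \ref{frostman}. By proposition \ref{param} and lemma \ref{necessary}, every competitor $E$ or $\mu$ has dimension at least $d$. If $d=1$, every competitor has dimension exactly $1$, by (\ref{oncurve}). If $d<1$, choose $s_k$ strictly decreasing to $d$. Propositions \ref{param} and \ref{escort} give competitors with $\dim_H(E)\leq d$ and $\dim_T(\omega)\leq d$.
\end{proof}

For $K\subset\R$ we may take $E=K$, and Lipschitz maps do not increase Hausdorff dimension. So
\begin{equation}\label{line}
\dim_H(K)=\dpar(K)=\min\{\dim_T(\mu):\spt\mu=K\}\qquad\text{for compact }K\subset\R.
\end{equation}
This is a counterpart, for Hausdorff dimension, of the description of the upper box dimension as a minimum over fully supported measures in \cite{FFK}.

\subsection{Comparison of dimensions of sets}

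We use a standard way of drawing a curve through a set (compare \cite[Theorem 2.3]{BV}). Let $Q$ be a dyadic cube of side $2^{-k}$ meeting $K$, and let $N_n(\cdot)$ count the dyadic cubes of side $2^{-n}$ meeting a set. Join the center of each proper dyadic subcube of $Q$ meeting $K$ to the center of its parent. By (C2), applied to the finite stages, $K\cap Q$ lies on a curve $\Gamma_Q$ with
\begin{equation}\label{draw}
|\Gamma_Q|\leq C\sum_{n\geq k}2^{-n}N_n(K\cap Q),
\end{equation}
provided the sum is finite. Basic facts on dimensions are taken from \cite[Chapters 3 and 4]{Falconer}.

\begin{theorem}\label{triples}
Let $m\geq2$. There is a nonempty compact set $K$ lying on a curve in $\R^m$ with $\dim_H(K)=h$, $\dpar(K)=d$ and $\dim_P(K)=p$ if and only if (\ref{region}) holds.
\end{theorem}

\begin{proof}
\textit{Necessity.} Clearly $h\leq d\leq1$ and $h\leq p\leq1$. If $p=1$ there is nothing more to prove, so let $p<1$. Choose $h'>h$ and $p'>p$ with $h'\leq p'<1$, and put $\theta=(m-h')/(m-p')$. We claim that $K$ is $s$-thin for every $s\leq1$ with
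\begin{equation}\label{condition}
s\theta(1-p')>(1-s)h'.
\end{equation}
The set $K$ is a countable union of compact sets of upper box dimension less than $p'$, and an $s$-spread measure on $K$ would charge one of them. By theorem \ref{frostman}, it suffices to treat each of these sets. So we may assume that $N_n(K)\leq C2^{np'}$ and $\HH^{h'}(K)=0$.

Given $k_0$, cover $K$ by finitely many dyadic cubes which meet $K$, have sides at most $2^{-k_0}$, and satisfy $\sum(\text{side})^{h'}\leq1$. The family $\mathcal B_k$ of those with side $2^{-k}$ has at most $2^{kh'}$ members. By (\ref{draw}),
\begin{equation*}
\sum_{Q\in\mathcal B_k}|\Gamma_Q|\leq C\sum_{n\geq k}2^{-n}\min\big\{2^{kh'+m(n-k)},\,2^{np'}\big\}\leq C2^{-k\theta(1-p')},
\end{equation*}
since the terms increase geometrically for $n\leq\theta k$ and decrease geometrically afterwards. By H\"older's inequality,
\begin{equation*}
\sum_{k\geq k_0}\sum_{Q\in\mathcal B_k}|\Gamma_Q|^s\leq C\sum_{k\geq k_0}2^{k(1-s)h'-ks\theta(1-p')}.
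\end{equation*}
By (\ref{condition}) this tends to $0$ as $k_0\to\infty$, which proves the claim. Letting $h'\to h$ and $p'\to p$, we obtain
\begin{equation*}
d\leq\frac{h(m-p)}{h(m-p)+(1-p)(m-h)}.
\end{equation*}
This is the second condition in (\ref{region}). It implies $d\leq p$, because $h(m-p)\leq p(m-h)$.

\textit{A family of examples.} Take strictly increasing sequences of integers $u_j$ and $v_j$, with $u_0=v_0=0$ and each $u_j$ divisible by $m$. Put
\begin{equation*}
b_j=u_j+v_j,\qquad a_j=b_j-\frac{u_j-u_{j-1}}m,
\end{equation*}
so that $b_{j-1}<a_j<b_j$. Let $J$ be the set of integers in $\bigcup_{j\geq1}(a_j,b_j]$, and let
\begin{equation*}
K=\Big\{\sum_{n\in J}2^{-n}\tau_n:\tau_n\in\{0,1\}^m\Big\}.
\end{equation*}
Then $N_n(K)=2^{\phi(n)}$, where $\phi(n)=m\,\#(J\cap[1,n])$. Note that $\phi(a_j)=u_{j-1}$ and $\phi(b_j)=u_j$. Independent uniform digits define a probability measure $\lambda$ on $K$ which gives mass $2^{-\phi(n)}$ to each dyadic cube of side $2^{-n}$ meeting $K$. We claim that $K$ lies on a curve and that
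\begin{equation}\label{three}
\begin{gathered}
\dim_H(K)=\liminf_j\frac{u_{j-1}}{a_j},\qquad\dim_P(K)=\limsup_j\frac{u_j}{u_j+v_j},\\
\dpar(K)=\liminf_j\frac{u_{j-1}}{u_{j-1}+v_j}.
\end{gathered}
\end{equation}
By the mass distribution principle, $\dim_H(K)=\liminf\phi(n)/n$. Every nonempty relatively open subset of $K$ has upper box dimension $\limsup\phi(n)/n$, so this is $\dim_P(K)$. The first two formulas follow.

The function $\phi(n)-n$ has slope $m-1\geq1$ on $[a_j,b_j]$, slope $-1$ on $[b_j,a_{j+1}]$, and value $-v_j$ at $b_j$. Hence $\sum_{n\geq a_j}2^{\phi(n)-n}\leq C2^{-v_j}$. By (\ref{draw}), $K$ is covered by $2^{u_{j-1}}$ curves of length at most $C\ell_j$, where $\ell_j=2^{-u_{j-1}-v_j}$. So $K$ lies on a curve, and the inequality $\leq$ holds in the third formula.

Now let $s>0$ be less than the right side of that formula. Then $2^{-u_{j-1}}\leq\ell_j^s$ for all large $j$. If $\ell_{j+1}<|\Gamma|\leq\ell_j$ with $j$ large, counting cubes of side $2^{-b_j}$ by (C1) gives
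\begin{equation*}
\lambda(\Gamma)\leq C\big(2^{-u_j}+2^{v_j}|\Gamma|\big)\leq C\big(\ell_{j+1}^s+\ell_j^{s-1}|\Gamma|\big)\leq2C|\Gamma|^s .
\end{equation*}
Since $\lambda$ is finite and has no atoms, it is $s$-spread. This proves (\ref{three}).

\textit{Sufficiency.} If $p=0$, take a point. Otherwise we choose the sequences for $j\geq1$ as follows, writing $y=(1-d)/d$ when $d>0$.

Case 1: $0<d\leq p<1$. Let $x=yp/(1-p)\geq1$, $u_j=m\lceil j^2x^j\rceil$ and $v_j=\lceil yu_{j-1}\rceil+j$.

Case 2: $d=0<p<1$. Let $u_j=m2^{j^2}$ and $v_j=\lceil(1-p)u_j/p\rceil+j$.

Case 3: $p=1$. Let $u_j=m2^{j^2}$ and $v_j=\lceil yu_{j-1}\rceil+j$, with $y$ replaced by $j$ if $d=0$.

In each case, (\ref{three}) gives $\dpar(K)=d$ and $\dim_P(K)=p$. In Cases 2 and 3, $\dim_H(K)=0$. In Case 1, $\dim_H(K)=m/(m(x+y)-x+1)$, which gives equality in the second condition of (\ref{region}). So in all cases $\dim_H(K)$ is the least value of $h$ allowed by (\ref{region}).

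To reach a larger value $h\leq d$, add to $K$ a set whose three dimensions all equal $h$. Case 1 provides one if $h<1$, and a segment serves if $h=1$. Each of the three dimensions of a union of two sets is the larger of the two values.
\end{proof}

\section{The dimensional distance between probability measures}

Throughout this section, for probability measures $\mu\neq\nu$ we write
\begin{equation*}
\mu-\nu=c(\sigma_+-\sigma_-),\qquad\sigma=\tfrac12(\sigma_++\sigma_-)=\frac{|\mu-\nu|}{\|\mu-\nu\|},\qquad K=\spt\sigma,
\end{equation*}
where $c>0$ and $\sigma_\pm$ are mutually singular probability measures.

\subsection{The classes $\Sa$}

\begin{theorem}\label{classes}
Let $\alpha\leq0$ and $s=\frac1{1-\alpha}$. The following are equivalent:
\begin{enumerate}
\item $\mu-\nu\in\Sa$;
\item $K$ is the support of some measure in $\Da$;
\item $K$ is a Lipschitz image of a compact set $E\subset\R$ with $\HH^s(E)=0$;
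\item $K$ lies on a curve and carries no $s$-spread measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (2), (3) and (4) says that $K$ is compact and $s$-thin, by lemma \ref{necessary}, propositions \ref{param} and \ref{escort}, and theorem \ref{frostman}. If $\mu-\nu=\Lambda(\mu'-\nu')$ with $\mu',\nu'\in\Da$, then $K\subset\spt\mu'\cup\spt\nu'$, so $K$ is $s$-thin. Conversely, if $K$ is $s$-thin, the measure $\omega$ of proposition \ref{escort} gives
\begin{equation*}
\mu-\nu=2c\Big(\frac{\sigma_++\omega}2-\frac{\sigma_-+\omega}2\Big)\in\Sa. \qedhere
\end{equation*}
\end{proof}

For positive $\alpha$, adding mass never helps.

\begin{lemma}\label{solid}
Let $0<\alpha<1$ and $\mu_1,\mu_2\in\Da$. Then every probability measure $\mu'$ with $\mu'\leq C(\mu_1+\mu_2)$ for some constant $C$ belongs to $\Da$.
\end{lemma}

\begin{proof}
A measure is in $\Da$ exactly when it is the weak limit of a sequence $\mathbf a_k$ in which each $\mathbf a_{k+1}$ has a partition with respect to $\mathbf a_k$, with paths of total cost $c_k$, and $\sum c_k<\infty$. This follows by passing to a subsequence in one direction, and by concatenating paths in the other.

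Take such sequences for $\mu_1$ and $\mu_2$. Translate the $k$th term of the second so that it shares no atom with the $k$th term of the first. Small enough translations add only a summable cost. Averaging the two sequences, we obtain such a sequence $\mathbf a_k$ for $\bar\mu=\frac12(\mu_1+\mu_2)$. By \cite[Proposition 2.1]{Xia1}, we may assume that all its paths are trees. Each has a single source, so the weight of an edge is the target mass lying beyond it.

Choose a random atom $X_1$ with law $\mathbf a_1$. Then successively choose $X_{k+1}$ in the part of $\mathbf a_{k+1}$ belonging to $X_k$, with probability proportional to mass. So $X_k$ has law $\mathbf a_k$, and $\mathbb E|X_{k+1}-X_k|\leq c_k$, since $w\leq w^\alpha$ for $w\leq1$. Thus $X_k$ converges almost surely to some $X$ with law $\bar\mu$.

Let $g=d\mu'/d\bar\mu\leq2C$, and let $\mathbf a_k'$ be the law of $X_k$ under the probability $g(X)\,d\mathbb P$. Then $\mathbf a_k'\leq2C\mathbf a_k$ and $\mathbf a_k'\to\mu'$. The same partitions and trees, with the new weights and without edges of weight zero, connect $\mathbf a_k'$ to $\mathbf a'_{k+1}$ at cost at most $(2C)^\alpha c_k$. Hence $\mu'\in\Da$.
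\end{proof}

\subsection{The formula for the distance}

\begin{theorem}\label{main}
Let $\mu\neq\nu$ be probability measures on $\R^m$, and let $K=\spt(\mu-\nu)$. If $K$ lies on a curve, then
\begin{equation*}
D(\mu,\nu)=\dpar(K).
\end{equation*}
Otherwise, $D(\mu,\nu)=\dim_T(\sigma)\geq1$. In particular, if $m=1$ and $K$ is bounded, then $D(\mu,\nu)=\dim_H(K)$.
\end{theorem}

\begin{proof}
Suppose $K$ lies on a curve. By (\ref{oncurve}) applied to $\sigma_\pm$, we have $\mu-\nu\in\Sa$ for all $0<\alpha<1$. For $\alpha\leq0$, theorem \ref{classes} shows that $\mu-\nu\in\Sa$ exactly when $K$ is $\frac1{1-\alpha}$-thin. So $D(\mu,\nu)=\dpar(K)$ by theorem \ref{minimax}.

Suppose $K$ lies on no curve. For $\alpha\leq0$, theorem \ref{classes} gives $\mu-\nu\notin\Sa$ and $\sigma\notin\Da$. For $\alpha>0$, lemma \ref{solid} shows that $\mu-\nu\in\Sa$ exactly when $\sigma\in\Da$. Indeed, $\mu-\nu=\Lambda(\mu'-\nu')$ implies $2c\sigma\leq\Lambda(\mu'+\nu')$, and conversely $\sigma_\pm\leq2\sigma$. The last assertion follows from (\ref{line}).
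\end{proof}

We can now say when (\ref{old}) holds.

\begin{corollary}\label{atomic}
Let $\mathbf a$ be an atomic probability measure. If $\spt\mu$ lies on no curve, and in particular if $\dim_T(\mu)>1$, then $D(\mu,\mathbf a)=\dim_T(\mu)$. If $\spt\mu$ lies on a curve, then
\begin{equation*}
D(\mu,\mathbf a)=\dpar(\spt\mu)=\min\{\dim_T(\mu'):\spt\mu'=\spt\mu\}.
\end{equation*}
\end{corollary}

\begin{proof}
We may assume $\mu\neq\mathbf a$. The sets $\spt\mu$ and $\spt(\mu-\mathbf a)$ differ by finitely many points. So the second assertion follows from theorems \ref{main} and \ref{minimax}. In the first case, neither $\mu\in\Da$ nor $\mu-\mathbf a\in\Sa$ holds for $\alpha\leq0$. For $\alpha>0$ they are equivalent by lemma \ref{solid}, since $\mu-\mathbf a=\Lambda(\mu'-\nu')$ implies $\mu\leq\mathbf a+\Lambda\mu'$.
\end{proof}

The proof of (\ref{old}) in \cite{XV} treats $\mu-\mathbf a\in\Sa$ and $\mu\in\Da$ as equivalent for all $\alpha$. The next example shows that they are not equivalent for any $\alpha<0$.

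\begin{example}\label{counter}
Let $\mu=\sum_{n\geq1}2^{-n}\delta_{1/n}$ on $\R$. Its support is compact and countable. So $\mu-\delta_0\in\Sa$ for all $\alpha$, and $D(\mu,\delta_0)=0$.

Suppose $\mu\in\Da$ for some $\alpha<0$, and apply lemma \ref{necessary}. One of the curves $\Gamma_i$ contains infinitely many of the points $1/n$, and hence contains $0$. If $1/n$ is the largest of these points, then $|\Gamma_i|\geq1/n$ and $m_i\leq2^{1-n}$. So
\begin{equation*}
\epsilon\geq\inf_{n\geq1}\frac{2^{(n-1)|\alpha|}}n>0,
\end{equation*}
which is false for small $\epsilon$. Together with (\ref{oncurve}), this gives $\dim_T(\mu)=1$.
\end{example}

We end with a consequence for the metric space of \cite{XV}, in which measures at distance zero are identified.

\begin{corollary}
A metric space $(X,d_X)$ embeds isometrically in the space of probability measures on $[0,1]$ with the dimensional distance if and only if it is ultrametric, has diameter at most $1$, and has at most continuum many points.
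\end{corollary}

\begin{proof}
There are continuum many probability measures on $[0,1]$. The other two conditions are necessary by theorem \ref{main}, since $\spt(\mu_1-\mu_3)\subset\spt(\mu_1-\mu_2)\cup\spt(\mu_2-\mu_3)$.

Conversely, enumerate the rationals in $(0,1)$ as $q_1,q_2,\dots$. Choose probability measures $\sigma_n$ whose supports $K_n\subset[4^{-n},2\cdot4^{-n}]$ have Hausdorff dimension $q_n$. The relation $d_X(x,y)\leq q_n$ is an equivalence relation on $X$. Let $g_n:X\to[0,1]$ be a function whose level sets are its classes, and set
\begin{equation*}
\mu_x=\sum_{n\geq1}2^{-n}\big(g_n(x)\sigma_n+(1-g_n(x))\delta_0\big).
\end{equation*}
For $x\neq y$, the support of $\mu_x-\mu_y$ consists of $0$ and those $K_n$ with $q_n<d_X(x,y)$. By theorem \ref{main}, $D(\mu_x,\mu_y)=d_X(x,y)$.
\end{proof}

\end{document}
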